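# How degenerate is the parametrization of a typical deep ReLU network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neural networks can compute almost the same function while their weights are unrelated. Berner, Elbrächter and Grohs excluded this for shallow ReLU networks, on a restricted parameter set and in a norm that controls gradients. They asked what happens for deep networks and weaker norms. We answer both questions for networks of any fixed depth with Gaussian weights, in the Gaussian $L^2$ norm.

Suppose that the input dimension and the hidden widths are of order $n$. With high probability, every network of the same architecture with polynomially bounded weights and error $\varepsilon$ has all its parameters within $n^{O(1)}\varepsilon$ of the true ones, up to permutation and rescaling. No genericity is required of the second network.

For all architectures whose input and hidden widths are at least logarithmic in the largest width, we also determine the best stability constant between typical networks. Up to polynomial factors it equals $\max_\ell 2^{N_\ell/(N_{\ell-1}N_{\ell+1})}$, where $N_\ell$ is the width of layer $\ell$.

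## 1 Introduction and Motivation

Training controls the function that a network computes on the data distribution. To draw conclusions about its weights, or about its behaviour elsewhere, one needs a stable inverse of the map from parameters to functions. No such inverse exists in the worst case [2]. Berner, Elbrächter and Grohs [1] classified the obstacles for shallow ReLU networks without biases, and proved Hölder inverse stability in $W^{1,\infty}$ after excluding them. Depth and weaker norms are the first two problems in their outlook.

Subsequent work on deep ReLU networks has mostly concerned exact identifiability [3, 4, 5, 6]. Grillo and Montúfar [7] show that almost all architectures contain an open set of identifiable parameters, and experiments in [6] suggest that identifiability is typical at large width and input dimension. For tanh networks, local inverse stability and stable sampling on compact sets of regular parameters are established in [9] and [8]. There are recovery guarantees for one hidden layer [12], for three-layer networks under exact queries [11], and for entangled weights of smooth pyramidal networks [13]. These results do not give a polynomial bound on the parameter error of a deep ReLU network in terms of its mean squared error.

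We prove such a bound for typical networks. Three things could go wrong:

- **C.1** A weight might influence the function only on a very small set.
- **C.2** Reversing the orientation of many neurons might have almost no effect.
- **C.3** A network with a different internal organization might imitate the given one.

We show that C.1 does not occur, determine the size of C.2, and exclude C.3 for proportional widths.

### 1.1 Inverse stability of typical networks

Fix a depth $L\ge2$. An architecture is a tuple $N=(N_0,\dots,N_L)$, and we put $d=N_0$ and $n=\max_\ell N_\ell$. A parametrization $\Gamma=((A_\ell,b_\ell))_{\ell=1}^L\in\mathcal P_N$ has the realization $\mathcal R(\Gamma)=z_L$, where
$$h_0(x)=x,\qquad z_\ell=A_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\rho(z_\ell),\qquad \rho(t)=\max\{t,0\}.$$
We write $\Phi'\sim\Phi$ if $\Phi'$ arises from $\Phi$ by permutations and positive rescalings of hidden neurons. With $\|\cdot\|_\infty$ denoting the largest absolute entry, set
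$$\operatorname{dist}(\Phi,\Gamma)=\inf_{\Phi'\sim\Phi}\|\Phi'-\Gamma\|_\infty .$$
Realizations are compared in the norm $\|\cdot\|$ of $L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

A *Gaussian network* has independent weights of law $\mathcal N(0,2/N_{\ell-1})$ in layer $\ell$ and independent biases of law $\mathcal N(0,1)$. We call $N$

- *$\omega$-proportional* if $N_0,\dots,N_{L-1}\ge n/\omega$;
- *wide* if $N_0,\dots,N_{L-1}\ge C_0\log n$, for a sufficiently large $C_0=C_0(L)$.

The output dimension may be one. Throughout, $n$ is sufficiently large in terms of the fixed constants.

**Theorem 1.1 (Inverse stability against all bounded networks).** For $L\ge2$ and $a,\omega\ge1$ there is $C$ with the following property. Let $\Gamma$ be a Gaussian network with $\omega$-proportional architecture $N$. With probability at least $1-1/n$, every $\Phi\in\mathcal P_N$ with $\|\Phi\|_\infty\le n^a$ satisfies
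$$\operatorname{dist}(\Phi,\Gamma)\le n^C\,\|\mathcal R(\Phi)-\mathcal R(\Gamma)\| .$$

The network $\Phi$ may depend on $\Gamma$ and may have any of the degeneracies described in [1]. For general widths, a polynomial constant can be impossible even between typical networks.

**Definition 1.2 (Typical stability constant).** Let $s(N)$ be the infimum of all $s\ge1$ for which some Borel set $\Omega\subseteq\mathcal P_N$ of Gaussian probability at least $1/2$ satisfies
$$\operatorname{dist}(\Phi,\Gamma)\le s\,\|\mathcal R(\Phi)-\mathcal R(\Gamma)\|\qquad\text{for all }\Gamma,\Phi\in\Omega .$$

**Theorem 1.3 (The optimal constant).** There is $C=C(L)$ such that every wide architecture satisfies
$$n^{-C}2^{\kappa}\le s(N)\le n^{C}2^{\kappa},\qquad \kappa=\max_{1\le\ell<L}\frac{N_\ell}{N_{\ell-1}N_{\ell+1}} .$$
The upper bound holds on a set of probability at least $1-1/n$.

Thus typical networks are polynomially stable exactly when $\kappa=O(\log n)$. For wide architectures with $m\ge d$, this means $m=O(d\log m)$ in the case $(d,m,1)$, and $m=O(d^2\log m)$ in the case $(d,m,d,1)$.

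### 1.2 Implications for optimization and learning

Theorem 1.1 says that the population loss for the target $\mathcal R(\Gamma)$ grows quadratically with the distance from $\Gamma$, throughout the box $\|\Phi\|_\infty\le n^a$. So a realization cannot be extremely close to the optimum while all its parametrizations are far from it, which is one of the scenarios that motivated [1].

**Corollary 1.4 (Uniform accuracy and least squares).** Let $\Gamma$ satisfy $\|\Gamma\|_\infty\le n$ and the conclusion of Theorem 1.1.

1. Every $\Phi$ with $\|\Phi\|_\infty\le n^a$ satisfies
$$\sup_{x\in\mathbb R^d}\frac{|\mathcal R(\Phi)(x)-\mathcal R(\Gamma)(x)|}{1+|x|}\le n^C\|\mathcal R(\Phi)-\mathcal R(\Gamma)\|.$$
2. Draw $m\ge2$ independent inputs from $\gamma$ and label them by $\mathcal R(\Gamma)$ plus standard Gaussian noise. With probability at least $1-1/m$, every least squares minimizer $\Phi$ over the box satisfies $\operatorname{dist}(\Phi,\Gamma)\le n^C(\log m/m)^{1/4}$.

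For a typical target, polynomially many samples therefore make ordinary least squares uniformly accurate on the unit cube. In the worst case, every method needs exponentially many [14]. The proofs for this section are in Appendix A.1.

## 2 Obstacles to inverse stability for typical networks

The logarithmic lower bound on the widths cannot be dropped.

**Example 2.1 (Failure due to a narrow layer).** Let $2\le\ell<L$ and $N_{\ell-1}\le\frac12\log_2N_\ell$. With probability at least $1-\exp(-\sqrt{N_\ell}/2)$, some neuron in layer $\ell$ has a negative bias and only negative incoming weights. It is never active, so lowering its bias does not change the realization.

The second obstacle is the deep form of the opposite weight vectors in [1]. Its exact version is a known symmetry of shallow networks [15].

**Example 2.2 (Failure due to reversed neurons).** Let $J$ be a set of neurons in a hidden layer $\ell$, with coordinate projection $P_J$. Define $\Gamma^J$ by negating their incoming weights and biases and adding $A_{\ell+1}P_Jb_\ell$ to $b_{\ell+1}$. Since $\rho(-t)=\rho(t)-t$, this replaces $z_{\ell+1}$ by
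$$z_{\ell+1}-A_{\ell+1}P_JA_\ell\,h_{\ell-1}.\tag{1}$$
The realization barely changes if $A_{\ell+1}P_JA_\ell$ is small.

There are $2^{N_\ell}$ choices of $J$ and only $N_{\ell-1}N_{\ell+1}$ entries to make small. This is a vector balancing problem, and the resulting exponent is familiar from that setting [16]. The next result, proved in Appendix A.2, shows that discarding half of all networks does not remove the obstacle.

**Proposition 2.3 (Reversals are unavoidable).** Suppose $2^\kappa\ge n^7$. Every Borel set of Gaussian probability at least $1/2$ contains $\Gamma,\Phi$ with
$$\operatorname{dist}(\Phi,\Gamma)\ge n^{-C}\quad\text{and}\quad\|\mathcal R(\Phi)-\mathcal R(\Gamma)\|\le n^C2^{-\kappa}.$$

## 3 Inverse stability for deep ReLU networks

From now on $C$ denotes constants depending only on the fixed quantities in the statement at hand. Put $f=\mathcal R(\Gamma)$, $g=\mathcal R(\Phi)$ and $\varepsilon=\|f-g\|$. Let $f_1,g_1$ be the first output coordinates. Primes refer to $\Phi$. Input coordinates count as neurons of layer $0$, with $z_i(x)=x_i$, and $A_{uv}$ is the weight from $v$ to $u$.

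A *pattern* $\pi$ assigns a bit to each hidden neuron. Replacing $\rho$ at each neuron $u$ by multiplication with $\pi_u$ gives affine functions $z^\pi_w,h^\pi_w,f^\pi$. The pattern is *consistent* at $x$ if $\pi_u=1$ whenever $z_u(x)>0$, and $\pi_u=0$ whenever $z_u(x)<0$. Telescoping through the layers gives
$$z_w^\pi-z_w^\tau=\sum_{u:\ \pi_u\ne\tau_u}\beta_u\,z_u^\pi .\tag{2}$$
Here $\beta_u=0$ unless $u$ lies in an earlier layer than $w$, and $|\beta_u|\le n^C$ if the weights are polynomially bounded.

Weights can be read from the way the zero set of one neuron bends at that of another [3, 10]. We use points where three neurons from every hidden layer vanish together.

**Definition 3.1 (Frames and vertices).** Put $k=3(L-1)$. A *frame* $(I,U)$ consists of a set $I$ of $k$ input coordinates and a set $U$ with three neurons from each hidden layer. Let $B_I$ be the closed unit ball of $\mathbb R^I\subseteq\mathbb R^d$, and let $\nabla_I$ be the gradient in these coordinates.

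A point $p$ with $|p|\le n$ is an *$M$-vertex* of the frame if $z_u(p)=0$ for $u\in U$, if $|z_v(p)|\ge1/M$ for the other hidden neurons, and if (R1)–(R3) below hold. We extend each $\sigma\in\{0,1\}^U$ to the pattern consistent at $p$, and write $\sigma^u$ for $\sigma$ with bit $u$ reversed. For all $\sigma$ and $u\in U$ we require:

- **(R1)** $|\det(\nabla_Iz_v^\sigma)_{v\in U}|\ge1/M$.
- **(R2)** $|\nabla_I(f_1^\tau-f_1^\sigma)\wedge\nabla_Iz_u^\sigma|\ge1/M$ for all $\tau\in\{0,1\}^U\setminus\{\sigma,\sigma^u\}$.
- **(R3)** $|\nabla_I(z_w^\sigma-z_w^{\sigma^u})|\ge1/M$ for all $w\in U$ in later layers than $u$.

Let $X_r$ be the set of $x$ for which $x+rB_I$ contains such a vertex.

**Proposition 3.2 (Vertices are abundant).** There is $M=n^{C(L)}$ with the following property. Let $\Gamma$ be a wide Gaussian network and $0<r\le M^{-2}$. With probability at least $1-n^{-2}$, every frame satisfies $\gamma(X_r)\ge r^k/M$.

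We fix this $M$. The proof uses the near-linearity of random networks on small balls, which is known from work on adversarial examples [17, 18].

Near a vertex, $f$ has $2^k$ affine pieces. If at most $k$ neurons of $\Phi$ vanish there, each of their patterns is needed, and this forces the two local structures to agree.

**Theorem 3.3 (Inverse stability at a Gaussian network).** Fix $a\ge1$ and $b$ with $r=n^{-b}\le M^{-2}$. A wide Gaussian network $\Gamma$ has the following property with probability at least $1-2n^{-2}$.

Let $\|\Phi\|_\infty\le n^a$. Suppose that for every frame, and for at least half of $X_r$ in $\gamma$-measure, at most $k$ hidden neurons of $\Phi$ have a zero in $B(x,2r)$. Then
$$\operatorname{dist}(\Phi,\Gamma)\le n^C2^\kappa\varepsilon .$$

The hypothesis on $\Phi$ is a quantitative form of transversality (compare [19]), and typical networks satisfy it. For proportional widths, it follows from accuracy alone.

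**Theorem 3.4 (No other network imitates $\Gamma$).** Fix $a,\omega\ge1$. An $\omega$-proportional Gaussian network has the following property with probability at least $1-3n^{-2}$. If $\|\Phi\|_\infty\le n^a$ and $\varepsilon\le n^{-C}$, then after permuting and rescaling $\Phi$ there are signs $s_u$ with
$$|z'_u(x)-s_uz_u(x)|\le 1/(4M)\qquad\text{for all hidden }u\text{ and }|x|\le2n .$$

The difficulty is that one deep neuron of $\Phi$ might produce kinks belonging to many neurons of $\Gamma$, including neurons of other layers. We exclude this by compression.

Suppose every neuron in a layer of $\Gamma$ were imitated redundantly. Delete a random fraction $\eta$ of that layer of $\Phi$. The remainder would still describe all but about a fraction $\eta^2$ of the relevant weights of $\Gamma$, which is impossible for independent random weights. Hence some neuron has a single imitator. The bends of that imitator must come from earlier layers, and this lets us descend through the network. The proofs are in Appendix A.3.

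## 4 Outlook

Our exponents depend on the depth and are not optimized. The results concern stability and give no efficient training algorithm. We have not removed the polynomial bound on the weights of $\Phi$.

For non-proportional widths, the constant $n^C2^\kappa$ is proved only under the hypothesis of Theorem 3.3. Our compression argument needs each hidden layer to carry a fixed share of the weights. Whether the same constant works against all bounded networks in every wide architecture remains open.

## A Appendix: Proofs and Additional Material

We use three standard facts.

**(F1)** If the parameters are bounded by $n^C$, every preactivation is $n^C$-Lipschitz and has at most $n^C$ affine pieces on a segment. Changing the parameters by $\delta\le1$ changes its value by at most $n^C\delta(1+|x|)$.

**(F2)** Fix an input of a Gaussian network. Given the earlier layers, the entries of $z_\ell$ are independent centered Gaussians of variance at least one. Hence $j$ prescribed preactivations all lie in $[-t,t]$ with probability at most $t^j$.

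**(F3)** (Carbery–Wright [20]) A polynomial $F$ of degree at most $j$ in a Gaussian vector, with $\mathbb EF^2>0$, satisfies $\mathbb P(|F|\le t(\mathbb EF^2)^{1/2})\le Cjt^{1/j}$ with an absolute constant $C$.

### A.1 Section 1

*Proof of Theorem 1.1.* We may assume $\|\Gamma\|_\infty\le n$. If $\varepsilon$ exceeds the threshold of Theorem 3.4, use $\operatorname{dist}(\Phi,\Gamma)\le2n^a$.

Otherwise put $r=M^{-2}$. We choose $M$ so large that, by (F1), all hidden neurons outside $U$ satisfy $|z_v|\ge1/(2M)$ within distance $3r$ of a vertex. By Theorem 3.4, at most $k$ hidden neurons of $\Phi$ vanish there. Theorem 3.3 applies, and $\kappa\le\omega$. ∎

*Proof of Theorem 1.3.* The lower bound follows from Proposition 2.3 if $2^\kappa\ge n^7$, and from $s(N)\ge1$ otherwise.

For the upper bound, let $Y(\Phi)$ be the set of $x$ for which more than $k$ hidden neurons of $\Phi$ have a zero in $B(x,2r)$. For Gaussian $\Phi$, (F1) and (F2) give
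$$\mathbb E\big[\gamma(Y(\Phi))\mathbf 1_{\|\Phi\|_\infty\le n}\big]\le n^Cr^{k+1}.$$
Take $r=n^{-b}$ with $b=b(L)$ large. With probability at least $1-n^{-2}$ we then have $\|\Phi\|_\infty\le n$ and $\gamma(Y(\Phi))\le r^k/(2M)$. Let $\Omega$ be the intersection of this event with those of Proposition 3.2 and Theorem 3.3. That theorem applies to every pair in $\Omega$. ∎

*Proof of Corollary 1.4.* By (F1), the supremum in the first claim is at most $n^C\min\{1,\operatorname{dist}(\Phi,\Gamma)\}$.

For the second claim, let $\xi$ denote the noise. The loss of one sample and its Lipschitz constant in $\Phi$ are at most $n^C(1+|x|^2+|\xi|^2)$. Apply Bernstein's inequality on a $1/m$-net of the box. With probability at least $1-1/m$, empirical and population loss differ by at most $n^C\sqrt{\log m/m}$ throughout the box. Every minimizer then has $\varepsilon^2\le n^C\sqrt{\log m/m}$. ∎

### A.2 Section 2

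#### A.2.1 Additional material

Below, the indices $1,2$ denote the first two neurons of the preceding layer.

**Lemma A.1.** With probability at least $1-n^{-2}$, a Gaussian network satisfies $\|\Gamma\|_\infty\le n$,
$$|A_{u1}|\ge n^{-C},\qquad|A_{u1}A_{w2}-A_{u2}A_{w1}|\ge n^{-C}\tag{3}$$
for all distinct $u,w$ in a common hidden layer, and
$$\|A_{\ell+1}P_JA_\ell\|_\infty\ge n^{-11}2^{-\kappa}\qquad(1\le\ell<L,\ J\ne\emptyset).\tag{4}$$

*Proof.* The norm bound follows from Gaussian tails, and (3) follows from (F3).

For (4), put $p=N_{\ell-1}$, $q=N_{\ell+1}$ and $j=|J|$. Up to a factor of at least $2/n$, the matrix is a product $HG$ of independent standard Gaussian matrices of sizes $q\times j$ and $j\times p$.

Suppose $j\ge p+q$. Given $G$, the rows are independent Gaussians with covariance $G^TG$. Therefore
$$\mathbb P(\|HG\|_\infty\le t)\le t^{pq}\,\mathbb E\det(G^TG)^{-q/2}\le(2t)^{pq}.$$
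Here $\det(G^TG)$ is a product of independent variables $\chi^2_j,\dots,\chi^2_{j-p+1}$, and $\mathbb E\chi_\nu^{-q}\le2$ for $\nu\ge q+1$.

If $2\le j<p+q$, apply this estimate to a submatrix with $p'+q'=j$, for which $p'q'\ge j/2$. For $t\le1/4$ the probability is at most $(4t)^{j/2}$. The same bound holds for $j=1$, by looking at one entry. The union over $J$ has probability at most
$$\sum_{j\ge1}(2n\sqrt t)^j+2^{N_\ell}(2t)^{pq}.$$
This is $O(n^{-4})$ for $t=n^{-10}2^{-\kappa}$. ∎

#### A.2.2 Proofs

*Proof of Proposition 2.3.* Let $\ell$ attain $\kappa$, and put $p=N_{\ell-1}$, $m=N_\ell$, $q=N_{\ell+1}$. Intersect the given set with the event of Lemma A.1. The resulting set $\Omega$ has probability at least $1/4$.

The maps $\Gamma\mapsto\Gamma^J$ form an action of $\{\pm1\}^m$, since they change signs while keeping $b_{\ell+1}+\frac12A_{\ell+1}b_\ell$ fixed. Let $\nu$ be Lebesgue measure in $b_{\ell+1}$ times the Gaussian law of the other parameters. It is invariant under this action, and $\nu(\Omega)\ge1/4$.

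Orbits meeting $\Omega$ lie in $\{\|b_{\ell+1}\|_\infty\le2n^3\}$, which has $\nu$-measure $(4n^3)^q$. By averaging, some orbit has at least $2^m/(4(4n^3)^q)$ points in $\Omega$.

Their products $A_{\ell+1}A_\ell$ lie in $[-n^3,n^3]^{q\times p}$. Cover this set by cubes of side $t=n^72^{-\kappa}\le1$. At most $(3n^3/t)^{pq}=2^m(3n^{-4})^{pq}$ cubes are needed, so two of the points share a cube. They are $\Gamma$ and $\Gamma^J$, with $J\ne\emptyset$ and $\|A_{\ell+1}P_JA_\ell\|_\infty\le t/2$. Now (1) and (F1) bound the distance of their realizations.

Finally, suppose $\Phi'\sim\Gamma^J$ is within $\delta$ of $\Gamma$, where $\delta$ is a sufficiently small negative power of $n$. The first-layer rows of $\Phi'$ are multiples of those of $\Gamma$. By (3), the permutation is the identity and the multiples are $1+O(n^C\delta)$. The same argument applies successively to layers $2,\dots,\ell$. But the multiples on $J$ are negative, a contradiction. ∎

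### A.3 Section 3

We always work on the event of Lemma A.1.

#### A.3.1 Existence of vertices

**Lemma A.2.** For a wide Gaussian network, with probability at least $1-n^{-3}$, every frame satisfies
$$\gamma\{x:\|z_U(x)\|_\infty\le t\}\ge n^{-C}t^k\qquad(0<t\le1).$$
The exponent does not increase when $C_0$ is increased.

*Proof.* For $u\in U$ in layer $\ell$, put $v_u=\frac12(A_\ell\cdots A_1)^Te_u$. Let $V$ be the $d\times k$ matrix with these columns. It does not depend on the input. Put $\eta=(\log n/\min_{j<L}N_j)^{1/2}\le C_0^{-1/2}$.

**Step 1: derivatives at a random input.** Let $x\sim\gamma$, fix $K$, and take $C_0$ large in terms of $K$. We claim that, with probability at least $1-n^{-K}$ over $(\Gamma,x)$,
$$|v_u|\le2^L,\qquad\|Dz_U(x)V-\mathrm{Id}\|=O(\eta).\tag{5}$$
The implied constants in this step may depend on $K$.

Let $D_j$ be the diagonal matrix of the pattern of layer $j$ at $x$, and let $D_0=\mathrm{Id}$. Concentration, applied layer by layer, gives
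$$|z_j|^2\le CN_j,\qquad \|z_j\|_\infty=O(\sqrt{\log n}),\qquad \operatorname{tr}D_j/N_j=\tfrac12+O(\eta)$$
in all hidden layers.

Condition on $x$ and all hidden preactivations at $x$. The weight matrices remain independent. Writing $h=h_{j-1}(x)$, we have for $j<L$
$$A_j=\frac{z_jh^T}{|h|^2+N_{j-1}/2}+G_j\Big(\mathrm{Id}+\frac{2hh^T}{N_{j-1}}\Big)^{-1/2},\tag{6}$$
where $G_j$ has the original law of $A_j$ and is independent of the conditioning.

For $u$ in layer $\ell$, start with $\alpha^u_\ell=\beta^u_\ell=e_u$ and define
$$\alpha^u_{j-1}=D_{j-1}A_j^T\alpha^u_j,\qquad \beta^u_{j-1}=A_j^T\beta^u_j .$$
We show by downward induction on $j\ge1$ that each of these vectors $y$ at level $j$ satisfies $|y|\le2^{L-j}$ and $\langle y,z_j\rangle=O(\sqrt{\log n})$, and that $\langle\alpha_j^u,\beta_j^w\rangle=\mathbf 1_{u=w}+O(\eta)$.

The vectors at level $j$ are independent of $G_j$. By (6), $A_j^Ty=G_j^Ty+e$ with $|e|=O(\sqrt{\log n/N_{j-1}})$. Bernstein's inequality gives
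$$\langle G_j^Ty,G_j^Ty'\rangle=2\langle y,y'\rangle+O(\eta),\qquad\langle D_{j-1}G_j^Ty,G_j^Ty'\rangle=\langle y,y'\rangle+O(\eta),$$
the second for $j\ge2$. By Gaussian tails, the coordinates of $G_j^Ty$ are $O(\eta)$. This handles the unit vectors entering at level $j-1$. Its inner products with $z_{j-1}$ and $D_{j-1}z_{j-1}$ are $O(\sqrt{\log n})$, as are those of $e$. This closes the induction. At level $0$ we have $\alpha_0^u=\nabla z_u(x)$ and $\beta_0^u=2v_u$, which yields (5).

**Step 2: a zero on many parallel discs.** Choose $R=C_1\sqrt{\log n}$ with $C_1=C_1(L)$ so large that $|z_U(x)|\le R/4$ with probability at least $1-n^{-k-5}$. We choose $K$ after $C_1$.

Let $E$ be the set of inputs where (5) fails or a hidden neuron vanishes. By Markov's inequality, with probability at least $1-n^{-3}$ over $\Gamma$, every $U$ has $\gamma(E)\le n^{-K/2}$ and $\gamma\{|z_U|\le R/4\}\ge0.9$. For $|\lambda|\le R$, Cauchy–Schwarz gives
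$$\gamma(E-V\lambda)\le\gamma(E)^{1/2}e^{|V\lambda|^2/2}\le n^{C-K/4}.$$
So there is a set $S$ with $\gamma(S)\ge1/2$ whose points satisfy $|z_U(x)|\le R/4$ and $|V^Tx|\le R$, and have $x+V\lambda\in E$ for at most a fraction $n^{C-K/4}$ of the ball $|\lambda|\le R$.

For $x\in S$ put $\psi(\lambda)=z_U(x+V\lambda)-z_U(x)-\lambda$. Its derivative is $O(\eta)$ outside this fraction and at most $n^C$ almost everywhere. Morrey's inequality gives
$$\sup_{|\lambda|\le R}|\psi(\lambda)|\le C_kR\Big(\operatorname{avg}_{|\lambda|\le R}\|D\psi\|^{2k}\Big)^{1/(2k)}\le R/4,$$
if first $K$ and then $C_0$ are large. By Brouwer's theorem, $\lambda\mapsto-z_U(x)-\psi(\lambda)$ has a fixed point with $|\lambda|\le R/2$. At this point $z_U(x+V\lambda)=0$.

By (F1), the set of $|\lambda|\le R$ with $\|z_U(x+V\lambda)\|_\infty\le t$ has volume at least $n^{-C}t^k$. Integrate over $x\in S$ and exchange the integrals. The Gaussian densities at $x\in S$ and $x+V\lambda$ differ by a factor of at most $n^C$, which proves the lemma. ∎

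**The chart at a vertex.** Fix a pattern outside $U$ and keep the ReLU at the neurons of $U$. In this frozen network,
$$z_U=y(x)+T\rho(z_U),$$
where $y$ is affine, $T$ is strictly triangular, and all coefficients are at most $n^C$. The determinant in (R1) equals $\det D_Iy$. If (R1) holds, we can solve for the coordinates in $I$. Thus
$$x\mapsto\big(z_U(x),(x_i)_{i\notin I}\big)\tag{7}$$
is a piecewise affine homeomorphism of $\mathbb R^d$ with constant Jacobian determinant. It and its inverse are $n^CM$-Lipschitz.

Near a vertex the frozen network agrees with $\Gamma$. There, the *cell* $\sigma$ is the preimage of the corresponding orthant of $z_U$.

*Proof of Proposition 3.2.* Let $M_0$ be a large power of $n$. Call an input $x$ *good* for a frame if $|x|\le n/2$, if $|z_v(x)|\ge1/M_0$ for hidden $v\notin U$, and if its pattern outside $U$ satisfies (R1)–(R3) with $M_0$. Given $K$, we claim that for large $M_0$ and $C_0$,
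$$\mathbb P_{\Gamma,x}\big(\|z_U(x)\|_\infty\le t,\ x\text{ is not good}\big)\le n^{-K}t^k\qquad(0<t\le1).\tag{8}$$

By the conditional independence in (F2), we may discard the following cases at a total cost of $\frac12n^{-K}t^k$:

- $|x|>n/2$.
- Some hidden $v\notin U$ has $|z_v|<1/M_0$, or $|z_v|$ exceeds $n$ conditional standard deviations.
- Some hidden layer has fewer than $k$ active neurons outside $U$.

Condition on $x$ and the hidden preactivations. Now $|h_j|\le n^C$, so by (6) the weights are Gaussian with covariance at least $n^{-C}\mathrm{Id}$. The squares of the left sides of (R1)–(R3) are integer polynomials in the weights, of degree at most $C(L)$.

None of these polynomials is zero. To see this, choose $k$ paths from the coordinates in $I$ to the first output, disjoint except for their endpoint. Let each pass through one neuron of $U$ and otherwise through active neurons outside $U$. Give their edges weight one and all other edges weight zero. Then $\nabla_Iz^\sigma_u=e_u$ and $\nabla_If_1^\sigma=\sigma$, which settles (R1) and (R2). For (R3), add an edge from the path of $u$ to $w$.

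A coefficient of top degree has modulus at least one. The Hermite expansion therefore shows that each polynomial has conditional second moment at least $n^{-C}$. Now (F3) proves (8).

Put $t=r/(n^CM_0)$. By (8), Markov's inequality and Lemma A.2, with the required probability every frame has a set of good points with $\|z_U\|_\infty\le t$ of measure at least $n^{-C}t^k$. For such a point $x$, the chart (7) gives a zero of the frozen $z_U$ in $x+rB_I$. If $M$ is a sufficiently large power of $n$, no neuron outside $U$ changes sign in this ball. The zero is then an $M$-vertex, and $n^{-C}t^k\ge r^k/M$. ∎

#### A.3.2 From vertices to weights

Given a tolerance $\delta$, write $X\approx Y$ for $|X-Y|\le n^C\delta$. We assume $\|\Phi\|_\infty\le n^C$ and $\delta\le n^{-C'}2^{-\kappa}$, where $C'$ is large compared with the finitely many other exponents.

A neuron $c$ of $\Phi$ *fits* a neuron $u$ of $\Gamma$ at a vertex if every cell $\sigma$ contains a point $x$ with the following properties:

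- All hidden neurons $v$ in layers before $u$ have $|z_v(x)|\ge n^{-C}$.
- For some pattern $\tau$ of $\Phi$ consistent at $x$ and some $|\lambda_\sigma|\le n^C$, the function $z_u^\sigma-\lambda_\sigma z'^{\,\tau}_c$ has value at $x$ and $I$-gradient $\approx0$.

**Lemma A.3 (Local rigidity).** Let $p$ be a vertex and $B=p+rB_I$, with $r$ as in Theorem 3.3. Suppose that at most $k$ hidden neurons of $\Phi$ have a zero in $B$, and that $\|f-g\|_{L^2(B)}\le\delta$. Then every $u\in U$ is fitted by a neuron in the same layer. Every output neuron is fitted by itself, with $\lambda_\sigma=1$.

*Proof.* The patterns of $\Phi$ consistent somewhere in $B$ belong to a cube $\{0,1\}^{k'}$ with $k'\le k$. Let $E_\tau\subseteq B$ be the closed set on which $\tau$ is consistent. By (R2), the gradients $\nabla_If_1^\sigma$ are pairwise $n^{-C}$-separated.

By (7), each cell $\sigma$ contains a ball in $B$ of radius $n^{-C}$ on which all hidden $|z_v|$ are at least $n^{-C}$. Some $E_\tau$ occupies a fraction $2^{-k}$ of this ball. The affine function $g^\tau-f^\sigma$ has $L^2$ norm at most $\delta$ on that set, so $g^\tau\approx f^\sigma$ on $B$.

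By separation, distinct $\sigma$ give distinct $\tau$. Hence $k'=k$, and we obtain a bijection $\sigma\mapsto\hat\sigma$ with $g^{\hat\sigma}\approx f^\sigma$. It does not depend on the chosen balls.

We next show that this bijection preserves edges. The common facet of the cells $\sigma$ and $\sigma^u$ contains a $(k-1)$-dimensional ball of radius $n^{-C}$, at distance $n^{-C}$ from all other cells and from the boundary of $B$. By (R2), each $f_1^\tau-f_1^\sigma$ with $\tau\notin\{\sigma,\sigma^u\}$ has slope at least $n^{-C}$ along it.

We can therefore find $\vartheta=n^{-C}$ and a ball $B'\subseteq B$ of radius $n^{-C}$, centered on the facet, on which
$$|f_1^\tau-f_1|\ge\vartheta\quad(\tau\notin\{\sigma,\sigma^u\}),\qquad|f_1^\tau-f_1|\le\vartheta/4\quad(\tau\in\{\sigma,\sigma^u\}).$$
On $B'$, the continuous function $|g_1-f_1|$ avoids the interval $(\vartheta/3,2\vartheta/3)$. Its $L^2$ norm is small, so it stays below this interval.

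Thus only $\hat\sigma$ and $\widehat{\sigma^u}$ are consistent anywhere in $B'$. Both occur, by the preceding argument applied to each half of $B'$. By connectedness, there is a point where both are consistent. The patterns consistent at a point form a face of the cube, so these two patterns form an edge.

The bijection is therefore a cube automorphism. It maps all edges in direction $u$ to edges in a single direction $c(u)$. By (2),
$$\beta z_u^\sigma=f_1^\sigma-f_1^{\sigma^u}\approx g_1^{\hat\sigma}-g_1^{\widehat{\sigma^u}}=\beta'z'^{\,\hat\sigma}_{c(u)}\qquad\text{on }B,$$
with $|\beta|\ge n^{-C}$ and $|\beta'|\le n^C$. So $c(u)$ fits $u$.

Finally, let $u,w\in U$ with $u$ in an earlier layer than $w$. By (2), (R1) and (R3),
$$|\nabla_Iz_w^\sigma\wedge\nabla_Iz_w^{\sigma^u}|\ge n^{-C}.\tag{9}$$
Hence reversing the bit $c(u)$ changes the affine function of $c(w)$, and so $c(u)$ lies in an earlier layer than $c(w)$. Applying this to a chain with one neuron from each hidden layer shows that the map $u\mapsto c(u)$ preserves layers. ∎

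Say that $\Phi$ *agrees with $\Gamma$ up to layer $\ell$* if the following holds after permutations and rescalings by factors in $[n^{-C},n^C]$. The parameters in layers before $\ell$ are $\approx$ those of $\Gamma$. In layer $\ell$, each row together with its bias is $\approx$ that of $\Gamma$ up to a sign. For $\ell=L$ we require positive signs, and for $\ell=0$ there is no condition.

**Lemma A.4 (Adding a layer).** Suppose that $\Phi$ agrees with $\Gamma$ up to layer $\ell-1$. Suppose also that every set of at most three neurons from each non-output layer up to $\ell$ belongs to a frame with a vertex at which the following holds:

- If $\ell<L$, every $u\in U$ in layer $\ell$ is fitted by a neuron of layer $\ell$.
- If $\ell=L$, every output neuron is fitted by itself with $\lambda_\sigma=1$.

Then $\Phi$ agrees with $\Gamma$ up to layer $\ell$.

*Proof.* We use only frames containing the neurons $1,2$ of layer $\ell-1$. Let $J$ be the set of reversed neurons in that layer, and let $c$ fit $u$. The margins in the definition of a fit determine the pattern of $\Phi$ in earlier layers. This gives
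$$\nabla z'^{\,\tau}_c\approx\sum_vA'_{cv}\big(\sigma_v-\mathbf 1_J(v)\big)\nabla z_v^\sigma,\tag{10}$$
where $v$ runs through layer $\ell-1$. For $\ell=1$, read $\sigma_v=1$ and $J=\emptyset$.

We claim that
$$A_{uv}\approx\lambda_\sigma A'_{cv}\qquad\text{for all }\sigma\text{ and all }v\text{ of the frame in layer }\ell-1.\tag{11}$$
For $\ell=1$ this is part of the definition of a fit. Otherwise, compare the fits in the cells $\sigma$ and $\sigma^v$. We have $|\lambda_\sigma|\ge n^{-C}$, by (R1) if $u$ is hidden. With the same sign on both sides,
$$\nabla_Iz_u^\sigma\pm A_{uv}\nabla_Iz_v^\sigma\approx\lambda_{\sigma^v}\big(\lambda_\sigma^{-1}\nabla_Iz_u^\sigma\pm A'_{cv}\nabla_Iz_v^\sigma\big).$$
For $\ell<L$, (R1) lets us compare coefficients. For $\ell=L$, the first terms cancel. This proves (11).

Let $\ell<L$. By (3) and (11), no neuron $c$ fits two different neurons, even at different vertices. The two layers have equal size, so all the fits come from one permutation. Moreover, $\lambda_\sigma\approx A_{u1}/A'_{c1}$, independently of the frame and the cell.

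After permuting and rescaling, we thus have $\lambda_\sigma\approx s_u\in\{\pm1\}$ and $s_uA'_{uv}\approx A_{uv}$ for all $v$. For $\ell=L$ this holds directly, with $s_u=1$.

For $\ell\ge2$, insert this into (10) to obtain
$$0\approx\sum_{v\in J}A_{uv}\nabla_Iz_v^\sigma=\sum_{v'}(A_\ell P_JA_{\ell-1})_{uv'}\nabla_Ih_{v'}^\sigma,$$
where $v'$ runs through layer $\ell-2$. If $\ell=2$, this shows that the coefficients with $v'\in I$ are $\approx0$. If $\ell>2$, reversing the bit $v'$ shows the same for $v'\in U$. Varying the frame gives $A_\ell P_JA_{\ell-1}\approx0$, so $J=\emptyset$ by (4).

Now $h'_{\ell-1}\approx h_{\ell-1}$ near the vertices. The condition on values in the definition of a fit yields $s_ub'_u\approx b_u$. ∎

*Proof of Theorem 3.3.* Within distance $2r$ of a point of $X_r$, the Gaussian density varies by a bounded factor. Hence
$$\int_{X_r}\|f-g\|^2_{L^2(x+2rB_I)}\,d\gamma(x)\le C\varepsilon^2.$$
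By Proposition 3.2, each frame has a vertex satisfying the hypotheses of Lemma A.3 with $\delta=n^C\varepsilon$. If $\delta\le n^{-C'}2^{-\kappa}$, apply Lemma A.4 for $\ell=1,\dots,L$. This gives $\operatorname{dist}(\Phi,\Gamma)\le n^C\varepsilon$. Otherwise, the claim follows from $\operatorname{dist}(\Phi,\Gamma)\le2n^a$. ∎

#### A.3.3 Random weights cannot be compressed

From here on, $N$ is $\omega$-proportional and $\theta=1/(100\omega^4L^6)$. A tuple of patterns $\pi_1,\dots,\pi_q$ is *spanning* if, for each $0\le j\le L-2$, the matrix
$$\big[Dh_j^{\pi_1}\,\big|\cdots\big|\,Dh_j^{\pi_q}\big]\in\mathbb R^{N_j\times qd}$$
has at least $(1-\theta)N_j$ singular values of size at least $1/n$. The gradients of a hidden neuron in these patterns then determine most of its incoming weights, given the earlier layers.

**Lemma A.5.** There are $q$ and $c_0>0$, depending on $L,\omega$, with the following property. With probability at least $1-e^{-c_0n}$ over $\Gamma$ and independent $x_1,\dots,x_q\sim\gamma$, the patterns at these inputs are spanning, even after changing up to $k$ bits of each.

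*Proof.* The case $j=0$ is trivial. We discard events of exponentially small probability without further mention.

Condition on the inputs and their hidden preactivations. Each hidden weight matrix $A_i$ differs by rank at most $q$ from a Gaussian matrix $G_i$ independent of the conditioning. Replacing $A_i$ by $G_i$, or changing $k$ bits of each pattern, perturbs the matrix in question by bounded rank. It thus suffices to find $(1-\theta/2)N_j$ large singular values with the $G_i$ and the unchanged patterns.

Given the preceding layer, the vectors $\zeta=(z_u(x_i))_{i\le q}$ in a hidden layer are independent centered Gaussians. Their covariance $\Sigma$ satisfies $\Sigma\succeq c_1\mathrm{Id}$ and $\Sigma_{ii}\le C$, with constants independent of $q$.

In the first layer, this holds because the inputs are nearly orthogonal. For the induction, write $\zeta=\zeta^0+\sqrt{c_1}\,\xi$ with an independent standard Gaussian $\xi$. Given $\zeta^0$, the coordinates of $\rho(\zeta)$ are independent, and their variances have expectations bounded below. So $\mathbb E\rho(\zeta)\rho(\zeta)^T$ is bounded below by a constant multiple of the identity. Concentration transfers both bounds to the next layer.

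Let $B_i=D_{j-1}(x_i)G_{j-1}\cdots D_1(x_i)G_1$, with $B_i=\mathrm{Id}$ for $j=1$. Gaussian matrix bounds give $\|B_i\|_{\rm op}\le C$. At least a third of each layer is active, so every column of $B_i$ has norm bounded below, and $\|B_i\|_F^2\ge c_2n$. These constants are independent of $q$.

Let $E_i$ be the $qd\times N_{j-1}$ matrix with $B_i^T$ in block $i$ and zeros elsewhere. Given the earlier layers, the transposed rows of our matrix are independent copies of $\sum_i\chi_iE_iy$. Here $\chi_i=\mathbf 1_{\zeta_i>0}$, and $y$ is an independent Gaussian weight vector.

Fix a subspace $H$ of dimension at most $n$ and put $Z(\chi)=P_{H^\perp}\sum_i\chi_iE_i$. The $E_i$ have orthogonal ranges, so $\sum_i\|P_HE_i\|_F^2\le Cn$. Obtain $\chi'$ by resampling $\xi$. Then
$$\|Z(\chi)-Z(\chi')\|_F^2\ge c_2n|\chi-\chi'|^2-\Big\|\sum_i(\chi_i-\chi_i')P_HE_i\Big\|_F^2 .$$
Given $\zeta^0$, the differences $\chi_i-\chi_i'$ are independent and centered, so the last term has expectation at most $Cn$. Also $|\chi-\chi'|\to\infty$ in probability as $q\to\infty$, because $\mathbb E|\zeta^0|^2\le Cq$. By conditional independence and Jensen's inequality,
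$$\mathbb P(\|Z(\chi)\|_F^2\le n)^2\le\mathbb P(\|Z(\chi)-Z(\chi')\|_F^2\le4n)\longrightarrow0,$$
uniformly in $H$.

Fix a large $q$ and apply (F3) to $|Z(\chi)y|^2$. With conditional probability at least $1-\theta/8$, each row has distance at least some $c_3\in(0,1)$ from the span of its predecessors. By Azuma's inequality, at least $(1-\theta/4)N_j$ rows do.

Their singular values have product at least $c_3^n$ and are each at most $C\sqrt q$. For large $n$, at most $\theta N_j/4$ of them can be below $1/n$. ∎

Let $Q$ be a set of neurons of $\Phi$ and $v$ a hidden neuron of $\Gamma$. We say that $Q$ *$\delta$-explains $v$ in the pattern $\pi$* if $\nabla z_v^\pi$ lies within $\delta^{1-2\theta}$ of a linear combination of

- at most two vectors $\nabla z'^{\,\tau}_c$, with $c\in Q$ and arbitrary patterns $\tau$, and
- at most $L$ vectors $\nabla z^\pi_{v'}$, with $v'$ in earlier layers than $v$,

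whose coefficients have modulus at most $\delta^{-2\theta}$. For a set of neurons, $\operatorname{wt}$ denotes the total number of incoming weights.

**Lemma A.6 (Incompressibility).** Fix $0<\delta\le n^{-C}$, with $C$ sufficiently large. Outside an event of probability $2^{-n}$, the following statements hold.

**(a)** Let $\|\Phi\|_\infty\le n^a$. Let $Q$ consist of all hidden neurons of $\Phi$ before some hidden layer and a subset of that layer. Let $Q^*$ be the set of neurons that $Q$ $\delta$-explains in every pattern of some spanning $q$-tuple. Then
$$\operatorname{wt}(Q^*)\le\operatorname{wt}(Q)+4L\theta n^2.$$

**(b)** Let $\ell$ be a hidden layer and $y\in\mathbb R^{N_{\ell-1}}$ with $\|y\|_\infty\le\delta^{-\theta}$. At most one neuron $u$ in layer $\ell$ has a spanning $q$-tuple in each of whose patterns $\pi$
$$\Big|\nabla z_u^\pi-\lambda\sum_v\chi_vy_v\nabla z_v^\pi\Big|\le\delta$$
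for some $|\lambda|\le\delta^{-\theta}$ and $\chi\in\{0,\pm1\}^{N_{\ell-1}}$. Here $v$ runs through layer $\ell-1$.

*Proof.* Consider a neuron $u$ in layer $j$, a fixed tuple of patterns, and $q$ target vectors depending only on earlier layers. Given those layers, the probability that the tuple is spanning and all its gradients $\nabla z_u^\pi$ are within $t$ of their targets is at most
$$(n^Ct)^{(1-\theta)N_{j-1}}.\tag{12}$$
Indeed, at least $(1-\theta)N_{j-1}$ orthogonal Gaussian coordinates of its weight vector are confined to intervals of length $Cnt$. These bounds multiply over distinct neurons, by exposing the layers in order.

For (a), round the weights entering $Q$ and all coefficients to multiples of $\delta$. The errors remain at most $t=n^C\delta^{1-2\theta}$. There are $2^{Cn^2}$ choices of sets, indices and patterns, $\delta^{-Cn}$ choices of coefficients, and $(3n^a/\delta)^{\operatorname{wt}(Q)}$ choices of weights.

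If (a) fails, then $(1-3\theta)\operatorname{wt}(Q^*)-\operatorname{wt}(Q)\ge L\theta n^2$, because $\operatorname{wt}(Q^*)\le Ln^2$. By (12), the probability of failure is at most
$$n^{Cn^2}\delta^{L\theta n^2-Cn}\le2^{-n-1}.$$

For (b), round $y$ and the $2q$ scalars belonging to two neurons. There are at most $2^{Cn}\delta^{-(1+\theta)(N_{\ell-1}+2q)}$ descriptions. By (12), each is correct with probability at most $(n^C\delta^{1-\theta})^{2(1-\theta)N_{\ell-1}}$. The sum is again at most $2^{-n-1}$. ∎

#### A.3.4 Proof of Theorem 3.4

Put $r=M^{-2}$ and $m=L^2$. We use the tolerances
$$\delta_0=n^{-C_*},\qquad\delta_{i+1}=\delta_i^\theta\quad(0\le i<m).$$
The constant $C_*$ is chosen last, so that $\delta_m^\theta$ is smaller than every quantity $n^{-C}$ below. None of the other exponents depends on $C_*$.

Fix $\Gamma$ satisfying Proposition 3.2, Lemma A.1, and Lemma A.6 for every $\delta_i$. By Markov's inequality, we may also assume that Lemma A.5 fails only for an exponentially small measure of input tuples.

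Let $\|\Phi\|_\infty\le n^a$ and $\varepsilon\le\delta_0^5$. Write $Q_\ell$ for the set of hidden neurons of $\Phi$ in layers before $\ell$.

**Step 1: pools of vertices.** The *box* of a vertex $p$ is the set where the chart coordinates $z_u$ ($u\in U$) and $x_i-p_i$ ($i\notin I$) lie in $[-r_0,r_0]$. Choose $r_0=n^{-C}$ so that it lies in $B(p,r)$. For a uniform point of the box, these coordinates are independent and uniform.

For each frame, sample $n^3$ independent points from $\gamma$ conditioned on $X_r$, and take a corresponding vertex for each. We call this list the *pool* of the frame.

The box belonging to a sample $x$ occupies a fraction at least $n^{-C}$ of the cylinder $x+(2rB_I\times[-r_0,r_0]^{I^c})$. As in the proof of Theorem 3.3, the mean square of $f-g$ on this cylinder has expectation at most $n^C\varepsilon^2$. There are polynomially many frames, so a union bound lets us fix pools with two properties:

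- The mean square of $f-g$ on every box is at most $n^C\varepsilon^2$.
- Any $q$ members of one pool, with any choice of their cells, give a spanning tuple.

We say that $Q$ *knows $v$ at level $i$* if it $\delta_i$-explains $v$, in some cell, at $q$ members of one pool. Lemma A.6(a) bounds the total weight of the known neurons.

We will also use a one-dimensional estimate. Suppose that $\varphi$ has at most $n^C$ affine pieces along lines in a chart coordinate $\xi$, and that $\xi$ is uniform on $[-r_0,r_0]$ given the other coordinates. Counting pieces gives
$$\mathbb P\big(|\varphi|\le t,\ |\partial_\xi\varphi|\ge\sqrt t\,\big)\le n^C\sqrt t .\tag{13}$$
Apply this to $f_1-g_1$ with $t=\delta_0^3$, together with Markov's inequality. On all but a fraction $\delta_0$ of each box,
$$|\nabla f_1-\nabla g_1|\le\delta_0.\tag{14}$$

**Step 2: the downward induction.** Put $i_\ell=(L-\ell)(L+1)$ and $t_\ell=\delta_{i_{\ell+1}+1}$, so that $i_1=m-1$. We will choose neurons $w_{L-1},\dots,w_2$ of $\Gamma$, with $w_\ell$ in layer $\ell$. At each choice we discard at most $qL^2n$ members of each pool.

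A remaining vertex is *$\ell$-admissible* if its frame contains $w_{\ell+1},\dots,w_{L-1}$. For $u\in U$ in layer $\ell$, the *slab* of $u$ is the part of the box where
$$|z_u|\le t_\ell,\qquad|z_{w_j}|\le t_j\quad(\ell<j<L).$$
We ignore the null set where either network's pattern $\mathbf 1_{z>0}$ is not locally constant. A neuron $c$ of $\Phi$ *covers* a point $x$ of the slab if
$$|z'_c(x)|\le\delta_{i_\ell},\qquad|\nabla z_u(x)-\lambda\nabla z'_c(x)|\le\delta_{i_\ell}\quad\text{for some }|\lambda|\le n^C.$$

We prove the following statements downward in $\ell$, the second only for $\ell\ge2$.

- **$(H_\ell)$** At every $\ell$-admissible vertex, neurons of $Q_{\ell+1}$ cover all but a fraction $\delta_{i_\ell}$ of the slab of each $u\in U$ in layer $\ell$.
- **$(G_\ell)$** There is a neuron $c_\ell$ in layer $\ell$ such that no other neuron of $Q_{\ell+1}$ covers any point in a slab of $w_\ell$. Moreover, at no remaining vertex does $Q_\ell$ $\delta_i$-explain $w_\ell$, for any $i_\ell\le i\le m$.

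**Step 3: proof of $(H_\ell)$.** Assume the statements for the later layers and put $i=i_{\ell+1}$. Let $x$ be uniform in the slab of $u$. Obtain $\tilde x$ by negating the chart coordinate $z_u$.

This slab occupies a fraction at least $\delta_{i+1}$ of the slab of $w_{\ell+1}$, or of the box if $\ell=L-1$. Except with probability $2\delta_i/\delta_{i+1}$, both points are therefore covered by $c_{\ell+1}$ in the former case, and satisfy (14) in the latter.

By (9), respectively (R2), the gradient of $z'_{c_{\ell+1}}$, respectively of $g_1$, differs by at least $n^{-C}$ between these points. Apply (2) to $\Phi$. Some $c\in Q_{\ell+1}$ has different bits at $x$ and $\tilde x$, and satisfies
$$|\nabla z'_c(x)|\ge n^{-C}.\tag{15}$$
Since $|x-\tilde x|\le n^C\delta_{i+1}$, it also satisfies $|z'_c(x)|\le n^C\delta_{i+1}$.

Apply (13) to all neurons of $\Phi$ and all chart coordinates that the slab does not restrict. With total failure probability at most $\delta_{i+2}$, the chain rule gives
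$$\nabla z'_c(x)=\alpha\nabla z_u(x)+\sum_{\ell<j<L}\alpha_j\nabla z_{w_j}(x)+e,$$
where $|e|\le\delta_{i+2}$ and all coefficients have modulus at most $n^C$.

Remove the terms of the sum in decreasing order of $j$. Suppose the current error is at most $n^C\delta_s$. If $|\alpha_j|\ge\delta_{s+1}=\delta_s^\theta$, solving for $\nabla z_{w_j}$ shows that $Q_j$ $\delta_s$-explains $w_j$. This contradicts $(G_j)$. So the term can be moved into the error, which becomes at most $n^C\delta_{s+1}$.

At the end, the error is at most $n^C\delta_{i+L}$. By (15), $|\alpha|\ge n^{-C}$. Hence $c$ covers $x$, which proves $(H_\ell)$.

**Step 4: proof of $(G_\ell)$.** Assume $(H_\ell)$ and fix a level $i\in[i_\ell,m]$. For $w$ in layer $\ell$, let $K_w^i$ be the set of neurons $c$ in layer $\ell$ of $\Phi$ for which $Q_\ell\cup\{c\}$ knows $w$ at level $i$. A covering neuron explains $w$ at this level. So $K_w^i\ne\emptyset$, by the pigeonhole principle in one pool. We claim that
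$$\text{fewer than }N_\ell/L^2\text{ neurons }w\text{ have }|K_w^i|\ge2.\tag{16}$$

We first show that knowledge of the earlier layers is redundant. For a hidden neuron $v$ of $\Gamma$ before layer $\ell$, let $\mathcal F_v$ be the family of sets $S$ of at most two neurons in layer $\ell$ of $\Phi$ such that $Q_\ell\cup S$ knows $v$ at level $i$.

Take any three such neurons $v_1,v_2,v_3$ and a frame containing them and $w_{\ell+1},\dots,w_{L-1}$. Let $w$ be one of its neurons in layer $\ell$. At each remaining vertex of its pool, *colour* every cell by a neuron that covers a point of the slab of $w$ in that cell. This is possible by $(H_\ell)$.

By (2) and (R3), $\nabla z^\sigma_{v_j}$ is a multiple of $\nabla z_w^\sigma-\nabla z_w^{\sigma^{v_j}}$, with a coefficient of modulus at most $n^C$. So the two colours on any edge in direction $v_j$ explain $v_j$. A set outside $\mathcal F_{v_j}$ can be the layer-$\ell$ part of such a pair at fewer than $q$ vertices. There are at most $n^2$ sets, while the pool still has at least $n^3/2$ members. Hence at some vertex, for each $j$, every edge in direction $v_j$ yields a member of $\mathcal F_{v_j}$. In particular, all these families are nonempty.

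Call $c$ *essential for $v$* if it belongs to every member of $\mathcal F_v$. At the vertex just found, a neuron essential for $v_j$ colours an endpoint of every edge in direction $v_j$. It therefore colours at least half of the cells. Thus three distinct neurons $v_j$ cannot have three distinct essential neurons, one each. Every $v$ has at most two essential neurons, so there are at most four in total.

Now delete each non-essential neuron in layer $\ell$ of $\Phi$ independently with probability $\eta=1/(8\omega^2L^3)$. Let $Q$ consist of $Q_\ell$ and the survivors.

An earlier neuron $v$ is unknown to $Q$ with probability at most $4\eta^2$. Indeed, some element $c$ of a fixed member of $\mathcal F_v$ must be deleted, and so must an element of a fixed member avoiding $c$. A neuron $w$ in layer $\ell$ is unknown with probability at most $\eta$, and at most $\eta^2$ if $|K_w^i|\ge2$.

Let $W=\sum_{j\le\ell}N_jN_{j-1}$, and let $Q^*$ be the set of known neurons. If (16) fails, then
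$$\begin{aligned}
\mathbb E\operatorname{wt}(Q)&\le W-\eta(N_\ell-4)N_{\ell-1},\\
\mathbb E\operatorname{wt}(Q^*)&\ge W-\eta(1-L^{-2})N_\ell N_{\ell-1}-4\eta^2Ln^2 .
\end{aligned}$$
The difference is at least $n^2/(16\omega^4L^5)-4n$, which exceeds $4L\theta n^2$. This contradicts Lemma A.6(a) and proves (16).

There are at most $L^2$ levels under consideration. So some neuron $w_\ell$ has $|K^i_{w_\ell}|=1$ at all of them. Discard every vertex at which $Q_\ell\cup\{c\}$ $\delta_i$-explains $w_\ell$, for some such $i$ and some $c\notin K^i_{w_\ell}$ in layer $\ell$. This removes at most $qL^2n$ members of each pool. It establishes $(G_\ell)$, with $K_{w_\ell}^{i_\ell}=\{c_\ell\}$.

**Step 5: the upward induction.** Use the notation of A.3.2 with tolerance $\delta_{m-1}$, which is permitted since $\kappa\le\omega$. Suppose that $\Phi$ agrees with $\Gamma$ up to layer $\ell-1$, where $1\le\ell<L$.

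Consider an $\ell$-admissible vertex, a neuron $u\in U$ in layer $\ell$, and a cell. By $(H_\ell)$, we can choose a covered point of the slab in this cell with $|z_v|\ge r_0/2$ for all earlier $v\in U$. Choose also a covering neuron $c$. All earlier hidden neurons of both networks have modulus at least $n^{-C}$ at this point. Hence $c$ lies in layer $\ell$, and (10) applies.

Let $K_u$ be the set of neurons chosen for $u$ at $q$ vertices of one pool. By the pigeonhole principle, each $K_u$ is nonempty. By (10) and Lemma A.6(b) with $\delta=\delta_m$, these sets are pairwise disjoint. The two layers have equal size, so each $K_u$ is a singleton.

In each relevant pool, neurons outside the sets $K_u$ are chosen at no more than $3qn$ vertices. At any other remaining vertex, each of the three neurons $u$ has the same covering neuron in every cell. That neuron fits $u$. By Lemma A.4, $\Phi$ agrees with $\Gamma$ up to layer $\ell$.

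We conclude that the networks agree up to layer $L-1$. By (F1), on $|x|\le2n$ their hidden preactivations agree up to signs, with error at most $n^C\delta_{m-1}\le1/(4M)$. ∎
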